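# A Dichotomy for Credal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution-free binary classification, one condition on the hypotheses space decides whether it can be learned, whether it can be learned properly, and whether all of its risks can be estimated at once. We ask for which credal sets (convex sets of input distributions) this fundamental theorem survives. We show that it holds, with metric entropy as the condition, whenever the credal set has a one-observation resampling property that we call *reproducibility*. For cores of 2-alternating capacities, including belief functions, we prove the converse under a mild regularity assumption. In particular, for a random compact set that contains no given point with positive probability, the theorem holds if and only if the random set is almost surely finite. Finally, one elementary belief function is universal: every binary prediction problem on a countable domain, under any distributional assumption, embeds into learning under it.

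## 1 Introduction

Statistical learning theory studies how well a label $y$ can be predicted from an input $x$ using a hypotheses space $\mathcal H$ and an i.i.d. sample. When every distribution is allowed, its fundamental theorem says that learnability, proper learnability and uniform estimation of risks are equivalent. Each holds exactly when $\mathcal H$ has finite VC dimension or, equivalently, when its metric entropy is bounded uniformly over distributions.

Caprio, Sultana, Elia and Cuzzolin [1] proposed to rebuild this theory for a learner who knows a *credal set* $\mathcal P$ containing the true distribution. They obtain $\mathcal P$ from contamination models, belief functions or lower probabilities, and they suggest random sets as a next step. Their bounds concern a learner with values in $\mathcal H$. For infinite spaces, they take a complexity defined for a single distribution and maximize it over the credal set.

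This raises a foundational question. For which credal sets can such a theory be complete, so that a worst-case single-distribution complexity decides learnability and proper learners achieve it? We give a sufficient condition for arbitrary credal sets, and show that it is the exact answer for regular 2-alternating capacities.

**Contributions.**

1. We prove the fundamental theorem for all reproducible credal sets, with sample complexity linear in the metric entropy (Theorem 4.1).
2. We show that every regular 2-alternating credal set that is not reproducible violates it in two ways (Theorem 4.2). Some space of very small entropy is unlearnable. Another is learnable at rate $O(\log n/n)$, while every proper learner has constant risk.
3. We show that the credal set expressing only that one of two features is uniform is universal (Theorem 4.5).

**Paper outline.** Section 2 reviews earlier work and Section 3 sets up the framework. Section 4 states the results and Section 5 discusses their limits. All proofs are in Appendix A.

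## 2 Related Work

Benedek and Itai [2] characterized learnability under one known distribution by finite metric entropy. They conjectured that uniformly bounded entropy characterizes it under every family of distributions. Dudley et al. [3] gave a counterexample. Kulkarni and Vidyasagar [4] proved the conjecture for families that are compact, or have an interior point, in total variation. Lechner and Ben-David [5] ruled out a scale-insensitive dimension for general families.

The closest work is that of Hopkins et al. [6]. They separate learnability from uniform estimation using a purpose-built family, and they ask for natural assumptions on the family under which estimation is necessary. Theorem 4.1 supplies one, and Theorem 4.2 shows that it is exact among regular 2-alternating credal sets. In contrast with [3, 6], our lower bounds start from a credal set that is given to us.

Blanchard, Shetty and Rakhlin [7] characterize the families under which all VC classes are learnable online or privately. Their condition is domination by one measure, which corresponds to a constant kernel in our Definition 3.1. Holzman, Moran and Shlimovich [8] study uniform estimation for distributions dominated by the product of their marginals.

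Theorem 4.9 of [1] maximizes the Rademacher complexity over extreme points only. In general the maximum must run over the whole credal set, because this complexity is not linear in the distribution. For instance, it is at most $n^{-1/2}$ at every point mass, whatever $\mathcal H$ is. We do not use that result.

Our proofs borrow several tools:

- consistency checks by bivariate polynomials, from key distribution and verifiable secret sharing [9, 10];
- random tables as two-source extractors [11], analyzed by the counting lemma for graphs [12];
- the pasting of core elements along a chain, from convex games [13].

## 3 Credal Sets and Learnability

Let $\mathcal X$ be a compact metric space. Labels are binary, the loss is zero-one, and all sets and maps are Borel. To avoid measurability questions, $\mathcal H$ is countable. We identify $h$ with the set $\{h=1\}$.

A credal set is a nonempty convex set $\mathcal P$ of probabilities on $\mathcal X$. Its upper probability is $\overline P(A)=\sup_{P\in\mathcal P}P(A)$, and its contour function is $\mathrm{pl}(x)=\overline P(\{x\})$. A distribution $Q$ on $\mathcal X\times\{0,1\}$ is *admissible* if its input marginal is in $\mathcal P$. We write $L_Q(h)=Q[h(x)\neq y]$, and $C$ denotes a universal constant.

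### 3.1 Four Properties of a Hypotheses Space

Let $\mathsf N(\gamma)$ be the supremum over $P\in\mathcal P$ of the size of a smallest $\gamma$-net of $\mathcal H$ for the distance $P(h\triangle h')$. Let
$$r_n(\mathcal H)=\inf_A\ \sup_{P\in\mathcal P,\,h\in\mathcal H}\ \mathbb P[A(S,x)\ne h(x)].$$
Here $A$ is any randomized learner, $S$ consists of $n$ draws from $P$ labeled by $h$, and $x\sim P$ is independent of $S$. We consider four properties.

- **(Ent)** $\mathsf N(\gamma)<\infty$ for every $\gamma>0$.
- **(Lrn)** $r_n(\mathcal H)\to0$.
- **(Prop)** Some learner with values in $\mathcal H$ has expected excess risk tending to $0$, uniformly over admissible $Q$.
- **(Est)** Some estimator satisfies $\mathbb E\sup_h|\hat L(h)-L_Q(h)|\to0$, uniformly over admissible $Q$.

One always has (Est) ⇒ (Prop) ⇒ (Lrn) ⇒ (Ent). We say that *the fundamental theorem holds for* $\mathcal P$ if the four are equivalent for every $\mathcal H$.

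### 3.2 Reproducible Credal Sets

For a Markov kernel $K$ on $\mathcal X$, write $PK=\int K_x\,P(\mathrm dx)$.

**Definition 3.1.** $\mathcal P$ is *reproducible* if for every $\epsilon>0$ there are $\delta>0$ and a kernel $K$, with $K_x\in\mathcal P$ for all $x$, such that
$$PK(A)\le\delta\ \Longrightarrow\ P(A)\le\epsilon\qquad\text{for all }P\in\mathcal P\text{ and all }A.\tag{1}$$

In words, one observation lets us select a member of $\mathcal P$ that, on average, overlooks no event that is likely under the truth.

**Examples.** The following credal sets are reproducible.

- The set of all distributions, with $K_x=\delta_x$.
- A contamination class around $\mathcal L$, with $K_x=(1-\eta)\mathcal L+\eta\delta_x$. The same kernel handles credal sets with an interior point in total variation.
- A credal set that is totally bounded in total variation. Take $K_x$ to be the average of a finite net.
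- All distributions invariant under a compact group, with $K_x$ uniform on the orbit of $x$. Here $PK=P$, as in Dynkin's theory of sufficient statistics [14].
- The convex hull of $N$ reproducible sets, with $K=\frac1N\sum_iK^i$. If $P=\sum_i\alpha_iP_i$, then $PK\ge\frac{\alpha_i}{N}P_iK^i$, and the terms with $\alpha_i<\epsilon/N$ have total weight at most $\epsilon$.

The last example includes the convex hull of contamination classes used in [1].

### 3.3 Capacities and Random Sets

We call $\mathcal P$ *2-alternating* if it is weakly closed, equals its core $\{P:P\le\overline P\}$, and satisfies
$$\overline P(A\cup B)+\overline P(A\cap B)\le\overline P(A)+\overline P(B).\tag{2}$$
This is the setting of Huber and Strassen [15]. It includes the belief function of any nonempty random compact set $\Gamma$, for which $\overline P(A)=\mathbb P[\Gamma\cap A\ne\emptyset]$ [16].

We call $\mathcal P$ *regular* if for every $\eta>0$ there is $\delta>0$ such that $\{\mathrm{pl}<\delta\}$ is covered by finitely many sets of upper probability at most $\eta$. Contamination classes and possibility measures are regular. So is every 2-alternating set with a continuous contour function. Indeed, $\{\mathrm{pl}\le\eta/2\}$ is then compact, and the upper probabilities of closed balls shrinking to $x$ decrease to $\mathrm{pl}(x)$.

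**Example.** Suppose that past training sets recorded only the first of two features, and showed it to be uniform. The resulting credal set is
$$\mathcal P_\square=\{P\text{ on }[0,1]^2:\text{ the first marginal of }P\text{ is uniform}\}.$$
It is the core of the random segment $\{\omega\}\times[0,1]$ with $\omega$ uniform. Its contour function is zero, so it is regular.

## 4 Learnability under Credal Uncertainty

### 4.1 Reproducibility and the Fundamental Theorem

**Theorem 4.1.** *The fundamental theorem holds for every reproducible credal set.*

*More precisely, let $K$ satisfy (1) with $0<\delta\le\epsilon\le1$. Let $\beta\in(0,1)$ and*
$$n\ge C\delta^{-2}\log\big(2\mathsf N(\delta/16)/\beta\big).$$
*Given $2n$ examples from an admissible $Q$, let $G$ be a smallest $\delta/16$-net of $\mathcal H$ under $\hat P=\frac1n\sum_{i\le n}K_{x_i}$. Let $\pi h\in G$ be nearest to $h$ under $\hat P$. On the last $n$ examples, let $\hat L(h)$ be the empirical risk of $\pi h$, and let $\hat h$ minimize the empirical risk over $G$. Then, with probability at least $1-\beta$,*
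$$\sup_{h\in\mathcal H}|\hat L(h)-L_Q(h)|\le2\epsilon,\qquad L_Q(\hat h)-\inf_{h\in\mathcal H}L_Q(h)\le3\epsilon.$$

This covers both the distribution-free and the fixed-distribution settings. For convex families it contains the conditions of [4].

### 4.2 The Dichotomy

**Theorem 4.2.** *Let $\mathcal P$ be regular and 2-alternating. The following are equivalent.*

- *(a) $\mathcal P$ is reproducible.*
- *(b) For every $\epsilon>0$ there are $\delta>0$ and $\mu\in\mathcal P$ such that $\overline P(A)\le\epsilon$ whenever $A\subseteq\{\mathrm{pl}<\delta\}$ and $\mu(A)\le\delta$.*
- *(c) (Ent) implies (Lrn) for every $\mathcal H$.*
- *(d) (Lrn) implies (Prop) for every $\mathcal H$.*
- *(e) (Lrn) implies (Est) for every $\mathcal H$.*

*If they fail, there are $c>0$ and spaces $\mathcal H_1\subseteq\mathcal H_0$ such that, for all $n\ge2$ and $\gamma\in(0,1]$:*

1. *$\mathcal H_0$ has $\log\mathsf N(\gamma)\le C\log^2(2/\gamma)$, yet $r_n(\mathcal H_0)\ge c/2$.*
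2. *$r_n(\mathcal H_1)\le(\log_2n+3)/n$, yet every learner with values in $\mathcal H_0$ has worst-case expected risk at least $c/2$ on targets in $\mathcal H_1$.*

Statement (c) is the Benedek–Itai conjecture for $\mathcal P$. The theorem says that it stands or falls together with the adequacy of proper learning.

A simple example conveys the idea behind the second item. Let inputs be pairs $(\omega,u)$ of vectors over a large finite field, with $\omega$ uniform. Let the label be $1$ when $u=M\omega$, for an unknown symmetric matrix $M$. A positive example $(\omega',u')$ allows us to test a new input by checking $u\cdot\omega'=u'\cdot\omega$, yet it reveals little of $M$. The proof finds a structure of this kind inside every credal set that violates (b).

When (b) holds, learnability reduces to the two classical conditions.

**Corollary 4.3.** *Let $\mathcal P$ satisfy the equivalent conditions of Theorem 4.2. Then $\mathcal H$ is learnable if and only if it has finite VC dimension on $\{\mathrm{pl}\ge\delta\}$ for each $\delta>0$ and is totally bounded under each $P\in\mathcal P$.*

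**Corollary 4.4.** *Let $\Gamma$ be a nonempty random compact set with $\mathbb P[x\in\Gamma]=0$ for every $x$. The fundamental theorem holds for its core if and only if $\Gamma$ is almost surely finite.*

### 4.3 A Universal Credal Set

By Corollary 4.4, the fundamental theorem fails for $\mathcal P_\square$. We now show how far the failure goes.

Let $\mathcal E$ be any nonempty family of distributions on $\mathbb N\times\{0,1\}$. It need not be convex or noiseless, and its labels may be tied to its marginals in any way. Let $e_m(\mathcal E)$ be the minimax probability of mispredicting a fresh label from $m$ examples, over randomized learners.

**Theorem 4.5.** *Under $\mathcal P_\square$ there is a space $\mathcal U$ with $\log\mathsf N(\gamma)\le C\log^2(2/\gamma)$, and a subspace $\mathcal H_Q\subseteq\mathcal U$ for each distribution $Q$ on $\mathbb N\times\{0,1\}$, with the following property. For every $\mathcal E$, $n\ge2$ and $m\ge1$, the space $\mathcal H_{\mathcal E}=\bigcup_{Q\in\mathcal E}\mathcal H_Q$ satisfies*
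$$e_{(n+2)^2}(\mathcal E)\ \le\ r_n(\mathcal H_{\mathcal E})\ \le\ e_{m^2}(\mathcal E)+\frac{2m+\log_2n+4}{n}.$$
*In particular, $\lim_nr_n(\mathcal H_{\mathcal E})=\lim_ne_n(\mathcal E)$.*

A characterization of learnability under this one belief function would therefore decide whether $e_n(\mathcal E)\to0$ for every $\mathcal E$. The strength of the statement is that $\mathcal H_Q$ depends on $Q$ alone, and not on $\mathcal E$. No such embedding exists on the other side of the dichotomy.

**Proposition 4.6.** *If the fundamental theorem holds for $\mathcal P$, then no assignment $Q\mapsto\mathcal H_Q$ of subspaces of a countable space satisfies $e_n(\mathcal E)\to0\iff r_n(\mathcal H_{\mathcal E})\to0$ for all $\mathcal E$.*

## 5 Conclusions

For reproducible credal sets, the program of [1] can be completed: worst-case entropy decides learnability, and an explicit proper learner achieves it. Among regular 2-alternating credal sets, these are the only ones for which either conclusion holds for all hypotheses spaces. Outside them, one unrecorded feature already makes the theory as rich as learning under arbitrary distributional assumptions.

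**Limitations.** (i) Our credal sets constrain the input marginal only, and we assume that they contain the true one. (ii) Necessity is proved for regular 2-alternating sets, and we do not claim it for all convex sets. (iii) Universality is proved for $\mathcal P_\square$, and not for every set violating (b).

**Future work.** Natural next steps are to classify credal sets that are not 2-alternating, and to treat other losses.

## References

[1] M. Caprio, M. Sultana, E. G. Elia, F. Cuzzolin. Credal learning theory. NeurIPS, 2024.

[2] G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86, 1991.

[3] R. Dudley, S. Kulkarni, T. Richardson, O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory* 40, 1994.

[4] S. Kulkarni, M. Vidyasagar. Learning decision rules for pattern classification under a family of probability measures. *IEEE Trans. Inform. Theory* 43, 1997.

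[5] T. Lechner, S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. COLT, 2024.

[6] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Do PAC-learners learn the marginal distribution? ALT, 2025.

[7] M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

[8] R. Holzman, S. Moran, A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

[9] R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.

[10] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

[11] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.

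[12] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[13] L. Shapley. Cores of convex games. *Int. J. Game Theory* 1, 1971.

[14] E. Dynkin. Sufficient statistics and extreme points. *Ann. Probab.* 6, 1978.

[15] P. Huber, V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1, 1973.

[16] I. Molchanov. *Theory of Random Sets*. Springer, 2005.

[17] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

## A Proofs

We use Haussler's bound [17]: under any distribution, a $\gamma$-separated subset of a class of VC dimension $v$ has at most $e(v+1)(2e/\gamma)^v$ elements.

### A.1 Proof of Theorem 4.1

The implications (Est) ⇒ (Prop) ⇒ (Lrn) are immediate. For (Lrn) ⇒ (Ent) we recall the argument of [2]. Take a learner with error at most $\gamma/4$ on $n$ examples, and let $f_S(x)$ be its probability of predicting $1$. For each $P$ and $h$, with probability at least $1/2$, $f_S$ is within $\gamma/2$ of $h$ in $L^1(P)$. An unlabeled sample has at most $2^n$ labelings. So at most $2^{n+1}$ hypotheses can have mutual distances greater than $\gamma$.

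It remains to prove the quantitative claim, which gives (Ent) ⇒ (Est). Put $\gamma=\delta/16$ and $M=\mathsf N(\gamma)$. Let $P$ be the input marginal and $P_n$ the empirical measure of the first $n$ inputs. Consider the functions $f_{h,h'}(x)=K_x(h\triangle h')$.

By convexity $\hat P=P_nK\in\mathcal P$, so $|G|\le M$. Moreover,
$$P_n|f_{h,h'}-f_{\pi h,\pi h'}|\le\hat P(h\triangle\pi h)+\hat P(h'\triangle\pi h')\le2\gamma.$$
For every sample, these functions therefore have a $2\gamma$-net of size at most $M^2$ in $L^1(P_n)$. Symmetrization and Massart's lemma give
$$\mathbb E\sup_{h,h'}(P-P_n)f_{h,h'}\le4\gamma+4\sqrt{\log M/n}.$$

By McDiarmid's inequality, the supremum is at most $\delta/2$ with probability at least $1-\beta/2$. On that event, $PK(h\triangle\pi h)\le\gamma+\delta/2\le\delta$ for all $h$. By (1), $P(h\triangle\pi h)\le\epsilon$ for all $h$.

By Hoeffding's inequality, with probability at least $1-\beta/2$ the last $n$ examples estimate all risks in $G$ within $\epsilon$. Both bounds follow from the triangle inequality. ∎

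### A.2 Grids and Keys

A *grid of order* $d\ge1$ consists of a number of rows $k$, a prime field $\mathbb F$ with $|\mathbb F|>2^k$, and pairwise disjoint *cells*
$$C_{r,u}\subseteq\mathcal X,\qquad r\in[k],\ u\in U,\qquad \overline P(C_{r,u})\le4^{-d}.$$
Here $U$ is the set of $(k+1)$-tuples of polynomials in $\mathbb F[Y]$ of degree at most $d$. Cells may be empty. We regard $0,\dots,k$ as elements of $\mathbb F$.

A *key* is a tuple $F=(F_0,\dots,F_k)$ of symmetric polynomials in $\mathbb F[X,Y]$, of degree at most $d$ in each variable. It determines:

- the *share* of row $r$, namely $F[r]=(F_a(r,Y))_{a=0}^k\in U$;
- the *records* $\sigma_a=F_a(a,a)$, where $\sigma_r$ can be read from $(r,F[r])$ for $r\ge1$;
- the *labels* $y_1,\dots,y_k$, which are the $k$ lowest binary digits of $\sigma_0$;
- the hypothesis $h_F=\bigcup_{r:\,y_r=1}C_{r,F[r]}$.

Call $(r,u)$ and $(r',u')$ *compatible* if $u(r')=u'(r)$.

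**Lemma A.1.**

- *(K1) Two distinct keys have equal shares in at most $d$ rows.*
- *(K2) Any two shares of one key are compatible. If $u\ne F[r]$, then $(r,u)$ is compatible with $(r',F[r'])$ for at most $d$ rows $r'$.*
- *(K3) Let $F$ be uniform among the keys with given records, and let $I\subseteq[k]$ with $|I|\le d$. The law of $(F[r])_{r\in I}$ depends only on $(\sigma_r)_{r\in I}$. If $|I|<d$, then no key has probability above $1/2$ given these shares.*

*Proof.* (K1) is polynomial interpolation in $X$. By symmetry, $F[r'](r)=F[r](r')$. So the compatibility in (K2) means that $u-F[r]$ vanishes at $r'$, which proves (K2).

For (K3), let $g(X)=\prod_{r\in I}(X-r)$. For $a\notin I$, including $a=0$, adding a multiple of $g(X)g(Y)$ to $F_a$ is a bijection on keys. It preserves the shares in $I$ and the other records, and it can shift $\sigma_a$ by any amount. This proves the first claim. If $|I|<d$, adding a multiple of $XYg(X)g(Y)$ to $F_0$ preserves these shares and all records. So at least $|\mathbb F|$ keys remain equally likely. ∎

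In the next two lemmas we fix countably many mutually disjoint grids.

**Lemma A.2.** *Any space of hypotheses $h_F$ from these grids has $\log\mathsf N(\gamma)\le C\log^2(2/\gamma)$.*

*Proof.* Fix $P\in\mathcal P$ and let $d_0=\lceil\log_2(8/\gamma^2)\rceil$.

Consider first grids of order $d\ge d_0$. By (K1), two distinct hypotheses from one grid intersect in mass at most $d4^{-d}\le2^{-d}\le\gamma^2/8$. Hypotheses from different grids are disjoint. Suppose $t$ hypotheses each have mass above $\gamma/2$, and let $s$ be the sum of their masses. Cauchy–Schwarz, applied to the sum of their indicators, gives
$$s^2\le s+t^2\gamma^2/8\le s+s^2/2.$$
Hence $s\le2$ and $t\le4/\gamma$. The hypotheses of mass at most $\gamma/2$ are within $\gamma$ of one another.

Now consider grids of order less than $d_0$. A shattered set lies inside one $h_F$, of order $d$ say. Its points lie in distinct cells, hence in distinct rows. By (K1), any hypothesis containing $d+1$ of them equals $h_F$, so the set has at most $d+1\le d_0$ points. Haussler's bound completes the proof. ∎

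We next define a learner. Fix $n\ge2$, an integer $t\ge\log_2n+1$, and an auxiliary prediction rule $\psi$. If there is no positive example, predict $0$. Otherwise the positive examples identify a grid, of order $d$.

- **Case $2^d<n$.** If the positive examples occupy at least $d+1$ rows, recover $F$ and output $h_F$. If not, predict $1$ exactly on the cells containing a positive example.
- **Case $2^d\ge n$.** Use $\psi$ if there are at least $t$ positive examples and the test point lies in a cell of this grid compatible with the cells of all of them. Otherwise predict $0$.

**Lemma A.3.** *Let the target be $h_F$ and let $P\in\mathcal P$. If $2^d<n$, the error probability is at most $t/n$. If $2^d\ge n$, it is at most $(t+1)/n+\mathbb P[\mathsf B]$. Here $\mathsf B$ is the event that there are at least $t$ positive examples, the test point lies in some $C_{r,F[r]}$, and $\psi$ does not return $y_r$.*

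*Proof.* Let $2^d<n$. Fix $n+1$ points and hold out one of them. An error requires that the held-out point is positive, that it is alone in its cell, and that the other positive points occupy at most $d$ rows. At most $d+1\le t$ points can have this property. Exchangeability gives the bound.

Let $2^d\ge n$. By (K2), an error outside $\mathsf B$ arises in one of two ways.

First, the test point may be positive while fewer than $t$ examples are. By exchangeability, this has probability at most $t/(n+1)$.

Second, $\psi$ may be used in a cell with $u\ne F[r]$. Given the test point, (K2) then places at least $t$ examples in a fixed union of at most $d$ cells. That union has mass at most $2^{-d}\le1/n$. The probability is therefore at most
$$\binom nt n^{-t}\le\frac1{t!}\le2^{1-t}\le\frac1n.\tag{3}$$
∎

### A.3 Grids Inside a Capacity

We need the following fact from [15], whose proof we recall.

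**Lemma A.4.** *If $\mathcal P$ is 2-alternating, then for every finite chain of closed sets $V_i$ some $P\in\mathcal P$ has $P(V_i)=\overline P(V_i)$ for all $i$.*

*Proof.* By (2) and Choquet's subadditivity theorem, the Choquet integral is sublinear on continuous functions. By the Hahn–Banach and Riesz theorems, at each continuous $f$ it is attained by a probability that it dominates. This probability is below $\overline P$ on closed sets, hence on all Borel sets, so it lies in $\mathcal P$. Apply this to continuous functions decreasing to $\sum_i\mathbf 1_{V_i}$, and take a weak limit point $P$. Then $\sum_iP(V_i)\ge\sum_i\overline P(V_i)$. ∎

**Lemma A.5.** *Let $\mathcal P$ be regular and 2-alternating, and suppose (b) fails. There are $c>0$ and mutually disjoint grids, one of each order $d$, with the following property. Put $T_r=\bigcup_uC_{r,u}$. Each grid has measures $\nu_{r,u}$ carried by $T_r$, and a measure $\nu_0$ carried by the complement of the grid, such that:*

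1. *$\nu_{r,u}$ has total mass $m_r\le4^{-d}$, independent of $u$, and $\sum_rm_r\ge c$;*
2. *$\sum_r\max_u\nu_{r,u}(T_r\setminus C_{r,u})\le4^{-d}$;*
3. *$\nu_0+\sum_r\nu_{r,s(r)}\in\mathcal P$ for every map $s:[k]\to U$.*

*Proof.* **Step 1: disjoint sets.** Let $\epsilon$ witness the failure of (b). We choose $A_i$ and $P_i\in\mathcal P$ inductively. At stage $i$ use $\delta=\epsilon2^{-i}/i$, and let $\mu$ be the average of $P_1,\dots,P_{i-1}$ (arbitrary if $i=1$). We obtain
$$A_i\subseteq\{\mathrm{pl}<1/i\},\qquad P_i(A_i)>\epsilon,\qquad P_l(A_i)\le\epsilon2^{-i}\quad(l<i).$$
The sets $B_i=A_i\setminus\bigcup_{j>i}A_j$ are disjoint, and $\overline P(B_i)>\epsilon/2$. Put $c=\epsilon/4$.

**Step 2: cells.** We build the grids one at a time, each inside finitely many of the $B_i$. Fix $d$. By regularity, there are sets $R_1,\dots,R_k$ with $\overline P(R_r)\le4^{-d}$ that cover $B_i$ for all large $i$. Now that $k$ is fixed, choose $\mathbb F$, which fixes $U$. Choose $\tau>0$ with $2k\tau\le\min(c,4^{-d})$.

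As $J\to\infty$, the numbers $\overline P(R_r\cap\bigcup_{i\ge J}B_i)$ decrease to a limit $a_r$. Take $J$ beyond all indices used so far, and so large that $B_J\subseteq\bigcup_rR_r$ and
$$W_r=R_r\cap\bigcup_{i\ge J}B_i\quad\text{satisfies}\quad\overline P(W_r)\le a_r+\tau\quad\text{for all }r.$$

Being a supremum of Borel measures, $\overline P$ is continuous from below and inner regular. Hence every tail of indices contains a finite block $I$ such that some compact subset of $R_r\cap\bigcup_{i\in I}B_i$ has upper probability at least $a_r-\tau$. Using successive disjoint blocks beyond $J$, choose such a compact set $C_{r,u}$ for every $(r,u)$.

The cells are disjoint, and $C_{r,u}\subseteq W_r$. Applying (2) to $A\cup C_{r,u}$ and $W_r$ gives, for every $A$,
$$\overline P(A\cup W_r)-\overline P(A\cup C_{r,u})\le\overline P(W_r)-\overline P(C_{r,u})\le2\tau.\tag{4}$$

**Step 3: measures.** Let $V_0=\emptyset$, $V_r=T_1\cup\dots\cup T_r$, and $m_r=\overline P(V_r)-\overline P(V_{r-1})$. Then $m_r\le\overline P(R_r)\le4^{-d}$. Applying (4) once per row gives
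$$\sum_rm_r=\overline P(V_k)\ge\overline P\Big(\bigcup_rW_r\Big)-2k\tau\ge\overline P(B_J)-c\ge c.$$

By Lemma A.4, choose a member of $\mathcal P$ attaining $\overline P$ on the chain $V_{r-1}\subseteq V_{r-1}\cup C_{r,u}\subseteq V_r$. Let $\nu_{r,u}$ be its restriction to $T_r$. Its mass is $m_r$, and by (4) it gives $C_{r,u}$ mass at least $m_r-2\tau$. This proves items 1 and 2.

Let $\nu_0$ be the restriction to $\mathcal X\setminus V_k$ of a member attaining $\overline P(V_k)$. For every $A$, using (2) in the second step,
$$\nu_{r,u}(A)\le\overline P\big(V_{r-1}\cup(A\cap V_r)\big)-\overline P(V_{r-1})\le\overline P(A\cap V_r)-\overline P(A\cap V_{r-1}).$$
In the same way, $\nu_0(A)\le\overline P(A)-\overline P(A\cap V_k)$. The bounds telescope. So $\nu_0+\sum_r\nu_{r,s(r)}$ is a probability below $\overline P$, and it belongs to the core $\mathcal P$. ∎

### A.4 Proof of Theorem 4.2

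**(b) implies (a).** Take $\epsilon\le1$, and $\delta,\mu$ as in (b). The set $\{(x,P)\in\mathcal X\times\mathcal P:P(\{x\})\ge\delta\}$ is compact and projects onto $\{\mathrm{pl}\ge\delta\}$. A continuous surjection between compact metric spaces has a Borel right inverse. So on $\{\mathrm{pl}\ge\delta\}$ we can measurably choose $M_x\in\mathcal P$ with $M_x(\{x\})\ge\delta$.

Put $M_x=\mu$ elsewhere, and $K_x=(\mu+M_x)/2$. Then
$$PK(A)\ge\tfrac12\mu(A)+\tfrac\delta2P(A\cap\{\mathrm{pl}\ge\delta\}).$$
By (b), $PK(A)\le\epsilon\delta/2$ implies $P(A)\le2\epsilon$.

By Theorem 4.1, (a) implies (c) and (e). Also, (e) implies (d). It remains to prove items 1 and 2 when (b) fails, since they contradict (c) and (d) respectively.

**The two spaces.** Take the grids of Lemma A.5. Let $\mathcal H_0$ consist of all $h_F$, and $\mathcal H_1$ of those with all labels equal to $1$. Lemma A.2 gives the entropy bound. Lemma A.3, with $\psi\equiv1$ and $t=\lceil\log_2n\rceil+1$, gives the bound on $r_n(\mathcal H_1)$.

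For the lower bounds, use a grid of order $d>n$ and the distribution $P_F=\nu_0+\sum_r\nu_{r,F[r]}\in\mathcal P$. A labeled example can be generated in two steps.

1. Pick row $r$ with probability $m_r$, or no row with the remaining probability.
2. Draw $x$ from the corresponding normalized measure. Its label is $y_r\mathbf 1[x\in C_{r,F[r]}]$, or $0$ if no row was picked.

The choice of row does not depend on $F$. Given the row, $x$ depends on $F$ only through $F[r]$.

**Item 1.** Let $\sigma_0$ be uniform on $\{0,\dots,2^k-1\}$, let the other records be zero, and let $F$ be uniform given the records. Condition on the rows of the $n$ examples and the test point. There are at most $d$ of them, so by (K3) their shares are independent of $(y_1,\dots,y_k)$.

With probability at least $c-(n+1)4^{-d}$, the test point has a row $r$ that is not a training row, and lies in $C_{r,F[r]}$. On this event its label is a fair coin, independent of the learner's input. The error is thus at least $\frac12(c-(n+1)4^{-d})$. Let $d\to\infty$.

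**Item 2.** Fix records for which all labels are $1$, and let $F$ be uniform given them. Fix one representing grid and key for each element of $\mathcal H_0$. By (K3), with probability at least $1/2$ the learner's output is not represented by $F$. By (K1), it then meets $h_F$ in mass at most $2^{-d}$, whereas $P_F(h_F)\ge c-4^{-d}$. The expected risk is thus at least $\frac12(c-2^{1-d})$. Let $d\to\infty$. ∎

### A.5 Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* Learnability is equivalent to (Ent), which includes total boundedness. Suppose $v$ points of $\{\mathrm{pl}\ge\delta\}$ are shattered. By convexity, some $P\in\mathcal P$ gives each of them mass at least $\delta/v$. The Gilbert–Varshamov bound yields $e^{v/8}$ hypotheses at mutual distance at least $\delta/4$. So (Ent) bounds $v$.

Conversely, given $\epsilon$, take $\delta,\mu$ from (b). Split $\mathcal H$ into finitely many parts of $\mu$-diameter at most $\delta$. Within a part, disagreements in $\{\mathrm{pl}<\delta\}$ have upper probability at most $\epsilon$. On $\{\mathrm{pl}\ge\delta\}$, Haussler's bound gives each part an $\epsilon$-net whose size is bounded independently of $P$. Hence $\mathsf N(2\epsilon)<\infty$. ∎

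*Proof of Corollary 4.4.* The contour function is zero, so Theorem 4.2 applies. If $\Gamma$ is almost surely finite, let $\mu$ be the law of a uniform point of $\Gamma$. Then $\overline P(A)\le\mathbb P[|\Gamma|>M]+M\mu(A)$ for every $M$, which gives (b).

Suppose $\Gamma$ is infinite with probability $p>0$, and fix $\mu$ and $\delta\le1$. Take a finite partition of $\mathcal X$, keep each piece independently with probability $\delta p/4$, and let $A$ be the union of the pieces kept. As the mesh tends to zero, the number of pieces meeting a given infinite set tends to infinity. So for a fine partition, $\mathbb E\,\overline P(A)\ge3p/4$.

By Markov's inequality, $\mathbb P[\mu(A)>\delta]\le p/4$. Some $A$ therefore has $\mu(A)\le\delta$ and $\overline P(A)\ge p/2$, and (b) fails. ∎

### A.6 Proof of Theorem 4.5

The construction hides one example from $Q$ in each ordered pair of rows. Pairs are needed because a member of $\mathcal P_\square$ can bias which rows appear among the positive examples.

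**Construction.** We build one grid for each pair $(d,a)$ of positive integers. Let $\mathcal Z_a=[a]\times\{0,1\}$, and let $Q_a$ be the image of $Q$ under $(w,y)\mapsto(\min(w,a),y)$.

An *array* consists of elements $z_r=(w_r,y_r)$ and $z_{rr'}$ of $\mathcal Z_a$, for $r,r'\in[k]$. Put $\theta=32^{-d}(2a)^{-4^d}$. Call the array *$Q$-typical* if:

- **(T1)** the empirical law of $(z_r)$ is within $2^{-d}$ of $Q_a$ in total variation;
- **(T2)** for all $\zeta\in\mathcal Z_a$ and all $f,g:[k]\to[0,1]$,
$$\Big|k^{-2}\sum_{r,r'}f(r)g(r')\big(\mathbf 1[z_{rr'}=\zeta]-Q_a(\zeta)\big)\Big|\le\theta.$$

It suffices to check (T2) for Boolean $f,g$. By Hoeffding's inequality, an array with i.i.d. entries from $Q_a$ violates it with probability at most $4a\,4^ke^{-2\theta^2k^2}$. We can therefore fix $k\ge4^d$, depending only on $(d,a)$, such that for every $Q$ such an array is typical with probability at least $1-2^{-d}$.

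Identify $\mathcal Z_a$ with a cyclic group. Given an array and *pads* $p_{rr'}\in\mathcal Z_a$, let the record $\sigma_r$ encode
$$\big(w_r,\ (p_{rr'})_{r'},\ (z_{r'r}+p_{r'r})_{r'}\big),$$
and let $\sigma_0=\sum_ry_r2^{r-1}$. Take $\mathbb F$ large enough for an injective encoding. The records of rows $r$ and $r'$ together reveal $z_{rr'}$. With independent uniform pads, the law of the records in a set of rows $I$ depends only on $(w_r)_{r\in I}$ and $(z_{rr'})_{r,r'\in I}$.

Let $C_{r,u}=[\frac{r-1}k,\frac rk)\times\{\xi_u\}$, where the points $\xi_u\in[0,1]$ are distinct across all $u$ and all grids. Each cell has upper probability $1/k\le4^{-d}$.

Let $\mathcal U$ consist of all $h_F$. Lemma A.2 bounds its entropy. Let $\mathcal H_Q$ consist of those $h_F$ whose grid satisfies $Q(\mathcal Z_a)\ge1-8^{-d}$ and whose records encode a $Q$-typical array, with any pads.

**Upper bound.** We may assume $2m\le n$. Let $A$ be a learner for $\mathcal E$ with worst-case error $e$ on $m^2$ examples. Apply Lemma A.3 with $t=\max(2m,\lceil\log_2n\rceil+1)$ and the following rule $\psi$. Let $r_1,\dots,r_m,r'_1,\dots,r'_m$ be the rows of the first $2m$ positive examples. Decode $S=(z_{r_ir'_j})_{i,j\le m}$, read $w_r$ from the test cell, and return $A(S,w_r)$. If decoding fails, return $0$.

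Fix $Q\in\mathcal E$, a target $h_F\in\mathcal H_Q$ with $2^d\ge n$, and $P\in\mathcal P_\square$. If $P(h_F)\le1/n$, then (3) gives $\mathbb P[\mathsf B]\le1/n$. Otherwise, condition on there being at least $t$ positive examples. The $2m$ rows are then i.i.d., and each value has probability at most $n/k\le2^d/k$.

Fix $(\zeta_{ij})$. In $\mathbb E\prod_{i,j}\mathbf 1[z_{r_ir'_j}=\zeta_{ij}]$, replace the factors by $Q_a(\zeta_{ij})$ one at a time. When replacing factor $(i,j)$, condition on all rows except $r_i$ and $r'_j$. The other factors form a product of a function of $r_i$ and a function of $r'_j$, both with values in $[0,1]$. By (T2), the replacement changes the expectation by at most $4^d\theta$.

Since $m^2<4^d$, the law of $S$ is within
$$(2a)^{m^2}m^24^d\theta\le2^{-d}$$
of $Q_a^{\otimes m^2}$ in total variation. Each cell has mass at most $1/k$, and $Q_a$ is within $8^{-d}$ of $Q$. Together with (T1), this gives
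$$\mathbb P[\mathsf B]\le\mathbb E\,\frac1k\sum_r\mathbf 1[A(S,w_r)\ne y_r]\le e+2\cdot2^{-d}+(m^2+1)8^{-d}\le e+\frac3n.$$
As $t\le2m+\log_2n$, Lemma A.3 yields the upper bound.

**Lower bound.** Let $A'$ be a learner for $\mathcal H_{\mathcal E}$ with worst-case error $\rho$ on $n$ examples. For $d>n$ and any $a$, define a learner $A_{d,a}$ for $\mathcal E$ as follows.

1. Truncate all inputs at $a$, and draw distinct rows $r_0,\dots,r_n$ uniformly.
2. Use the test input as $w_{r_0}$. Use $n$ examples as $z_{r_1},\dots,z_{r_n}$, and $(n+1)^2$ further examples as the $z_{r_ir_j}$. This takes at most $(n+2)^2$ examples.
3. Simulate the records of these rows with uniform pads. Then simulate their shares, which (K3) allows.
4. Draw a uniform point from each of the $n+1$ resulting cells. Run $A'$ on the points of rows $r_1,\dots,r_n$, labeled by $y_{r_i}$, and return its prediction at the point of row $r_0$.

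Compare this with a second experiment. Draw a full i.i.d. array from $Q_a$, uniform pads, and a uniform key $F$ with the resulting records. Then draw $n+1$ points, labeled by $h_F$, from the uniform distribution on $\bigcup_rC_{r,F[r]}$. That distribution belongs to $\mathcal P_\square$.

Conditionally on the rows being distinct, the input of $A'$ and the test label have the same joint law in both experiments. If $Q\in\mathcal E$ and $Q(\mathcal Z_a)\ge1-8^{-d}$, then $h_F\in\mathcal H_Q$ with probability at least $1-2^{-d}$. The error of $A_{d,a}$ under $Q$ is then at most
$$\rho+2^{-d}+(n+1)^24^{-d}.$$

A randomized learner for $\mathcal E$ is a function from a countable set to $[0,1]$. Such functions are sequentially compact under pointwise convergence, and the error under each $Q$ is continuous by dominated convergence. Take a subsequential limit as $a\to\infty$, and then as $d\to\infty$. The limiting learner has error at most $\rho$ under every $Q\in\mathcal E$. ∎

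### A.7 Proof of Proposition 4.6

For each $d$, take $k=4^d$ and a prime field larger than $2^k$. Let $\mathcal E_d$ be the finite family of laws of $((d,r,F[r]),y_r)$, where $r$ is uniform and $F$ ranges over all keys. We encode the inputs as natural numbers. By (K3), as in item 1 of Theorem 4.2, the family $\mathcal E=\bigcup_d\mathcal E_d$ has $e_n(\mathcal E)\ge1/2$ for all $n$.

By (K1), a wrong member of $\mathcal E_d$ is consistent with $n$ examples from another member with probability at most $2^{-dn}$. So every finite subfamily of $\mathcal E$ is learnable. So is every subfamily with at most $d$ members in each $\mathcal E_d$, since $d2^{-dn}\le2^{-n}$.

Suppose the assignment exists. Then $\mathcal H_{\mathcal E}$ violates (Ent). For some $\gamma$, it therefore has arbitrarily large subsets that are $\gamma$-separated under some member of $\mathcal P$. The image of the finite family $\bigcup_{d<J}\mathcal E_d$ satisfies (Ent). Hence for every $J$ there are $J$ such separated hypotheses that come from at most $J$ members of $\bigcup_{d\ge J}\mathcal E_d$.

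Repeat this choice, each time with $J$ larger than all orders used so far. The selected members form a subfamily with at most $d$ members in each $\mathcal E_d$. That subfamily is learnable, while its image violates (Ent) and so is not learnable. This is a contradiction. ∎
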